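\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\lex}{\ensuremath{\mathsf{lex}_0}}
\newcommand{\Sdown}[1]{\ensuremath{\mathsf{strict}_{\downarrow #1}}}
\newcommand{\Sup}[1]{\ensuremath{\mathsf{strict}^{\uparrow #1}}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\Ain}[1]{\hspace*{0.3in}\hspace*{#1em}\hspace*{#1em}}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{Best $L_0$ Isotonic Regression on a Linear Order\\[3pt] in Almost Linear Time}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent \textbf{Abstract:~}
An $L_0$ isotonic regression leaves as much of the data unchanged as possible.
It is far from unique, and Stout defined the best one, \lex, by lexical ordering of the regression errors, smallest first.
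On a linear order of $n$ vertices the best $L_1$ and $L_\infty$ regressions take nearly linear time, while the fastest published algorithm for \lex\ takes $\Theta(n^3)$.
We give a Monte Carlo algorithm that finds an exact \lex\ regression of weighted integer data in $n^{1+o(1)}$ time, times a polynomial in the number of bits per value.
A comparably fast deterministic algorithm would derandomize Freivalds' test for matrix products.
For arbitrary dags, where an efficient algorithm was left as an open question, $n$ maximum flows suffice.
The competing definition of best, the limit of $L_p$ regression as $p \searrow 0$, behaves very differently:
it is computable if and only if one can decide whether a homogeneous integer polynomial vanishes at logarithms of primes.
The same is true of the limit as $p \nearrow 1$.

\bigskip

\section{Introduction} \label{sec:intro}

Let $G=(V,E)$ be a connected dag with $n$ vertices and $m$ edges, where each vertex $v$ has a data value $f(v)$ and a positive weight $w(v)$.
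A real-valued function $g$ on $V$ is \textit{isotonic} if $g(u) \leq g(v)$ for every edge $(u,v)$.
Its \textit{error} at $v$ is $|g(v)-f(v)|$, and it \textit{keeps} $v$ if this is 0.
An \textit{$L_0$ isotonic regression}, or monotonic relabeling, is an isotonic function that keeps the largest possible total weight.
On a linear order the kept vertices form a heaviest nondecreasing subsequence, which can be found in $O(n \log n)$ time~\cite{JV}.

There may be exponentially many optimal sets to keep, and the $L_0$ objective is indifferent to the errors elsewhere.
Stout~\cite{StoutL0,StoutBest} proposed the following choice.
Given two isotonic functions, find the smallest $\alpha \geq 0$ at which they differ in the total weight of the vertices with error $\alpha$, and prefer the one with more.
A most preferred function is a \textit{\lex\ regression}.
In~\cite{StoutBest} it is set beside the best $L_1$ and $L_\infty$ regressions.
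On a linear order the best $L_\infty$ regression takes $O(n \log n)$ time~\cite{StoutStrict}, as does the best $L_1$ regression to polynomial accuracy~\cite{StoutBest}, but the entry for \lex\ is $\Theta(n^3)$~\cite{StoutL0}.
Our main result closes this gap up to a subpolynomial factor.

\begin{theorem} \label{thm:main}
Given integer data in $[0,U]$ and integer weights in $[1,U]$ on a linear order of $n$ vertices, a randomized algorithm finds a \lex\ regression, with probability at least $1-1/n$, in time
$$ n \cdot 2^{O(\sqrt{\log n \log\log n})} \cdot \log^{O(1)} U .$$
\end{theorem}

There are two obstacles.
The natural dynamic program has an entry for each vertex and each data value, so it has quadratic size.
More seriously, an entry is a list of up to $n$ errors, and two lists may agree for a long time even though the matching errors occur at unrelated vertices.
Encoding the lists as numbers does not help, since the natural encoding has $\Theta(U \log nU)$ bits.

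We never write the lists out.
We show that two partial solutions differing in $k$ kept vertices can be compared in time nearly linear in $k$, no matter how many errors they differ in.
We then arrange the search so that the sum of $k$ over all comparisons is $n^{1+o(1)}$.
This second step is the main new idea, and it uses nothing about the objective beyond a Monge inequality.

Section~\ref{sec:defs} gives definitions and Section~\ref{sec:linear} proves Theorem~\ref{thm:main}.
Section~\ref{sec:dag} uses standard cut techniques to give a polynomial time algorithm for arbitrary dags, addressing a question in~\cite{StoutBest}.
Section~\ref{sec:strict} shows that computing the limit of $L_p$ regression as $p \searrow 0$, or as $p \nearrow 1$, is equivalent to a decision problem in transcendental number theory.
Section~\ref{sec:conclude} has final remarks, and the Appendix shows what it would take to remove the randomness from Theorem~\ref{thm:main}.

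\section{Definitions} \label{sec:defs}

Data and weights are integers bounded by $U \geq 2$, and times are for a RAM with words of $O(\log nU)$ bits.
Fixed precision data can be scaled to this form.
We write $\tilde{O}$ to hide factors of $\log^{O(1)} nU$.

Consider finite formal sums $\sum_\alpha c_\alpha z^\alpha$ with real exponents.
Call a nonzero sum \textit{positive} if its nonzero term of least exponent has a positive coefficient, and write $A > B$ if $A-B$ is positive.
Sums and products of positive elements are positive, so inequalities can be handled as usual.
One can think of $z$ as a positive infinitesimal.
The \textit{profile} of $g$ on a set $S \subseteq V$ is
$$ \sum_{v \in S} w(v)\, z^{|g(v)-f(v)|}. $$
The \lex\ regressions are exactly the isotonic functions of maximum profile on $V$.
The constant term of the profile is the weight kept, so they are $L_0$ regressions.

A \textit{level set} of $g$ is a maximal weakly connected set on which $g$ is constant.
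We say that $g$ is \textit{anchored} if it keeps a vertex in each of its level sets.

\begin{lemma} \label{lem:anchor}
If an isotonic function $g$ is not anchored then there is an anchored isotonic function of larger profile that keeps every vertex $g$ keeps.
\end{lemma}
\begin{pf}
Let $L$ be a level set with no kept vertex, and let $v \in L$ have the least error in $L$.
Move the value on $L$ towards $f(v)$ until it first equals a data value in $L$ or the value of $g$ at a neighbor of $L$.
The function is still isotonic.
The error at $v$ is now less than every previous error in $L$, so the profile has increased.
The number of level sets with no kept vertex has decreased, so repeating this gives the function claimed.
\end{pf}

An anchored function takes only data values, so there are finitely many of them.
Thus \lex\ regressions exist, and all are anchored.

For $0<p<1$ an $L_p$ regression minimizes $\sum_v w(v)|g(v)-f(v)|^p$.
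Following~\cite{StoutBest}, \Sdown{0} and \Sup{1} denote the limits of the set of $L_p$ regressions as $p \searrow 0$ and as $p \nearrow 1$.

\section{Linear Orders} \label{sec:linear}

Let the vertices be $1,\ldots,n$.
We may assume that all data values are even and that $f(1)=0 < f(v) < U = f(n)$ for $1<v<n$.
To arrange this, double and shift the data, add a new first and last vertex of weight 1, and rename $n$ and $U$.
Every \lex\ regression of the new data keeps the new vertices and is a \lex\ regression on the others.

\subsection{Paths} \label{sec:paths}

Vertices $a<b$ are \textit{compatible} if $f(a) \leq f(b)$, and a \textit{chain} is a set of pairwise compatible vertices.
A set can be kept by an isotonic function iff it is a chain.
Let $h(v)$ be the largest weight of a chain ending at $v$.
All of these can be found in $O(n\log n)$ time by a scan with a search tree.

It is helpful to view accumulated weight as time.
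Vertex $v$ is \textit{alive} at the integer times $\theta$ with $h(v)-w(v) < \theta \leq h(v)$.
If $a<b$ are compatible then $h(a) \leq h(b)-w(b)$, and hence
\begin{equation} \label{eq:alive}
\mbox{if $a<b$ are alive at the same time then } f(a)>f(b).
\end{equation}
There is a \textit{link} $a \to b$ if $a<b$ are compatible and $h(a)=h(b)-w(b)$.
In that case no $v$ with $a<v<b$ has $f(a) \leq f(v) \leq f(b)$, since it would give a heavier chain ending at $b$.
A \textit{path} is a sequence of vertices joined by links.
The heaviest chains are exactly the paths from 1 to $n$.
There can be $\Theta(n^2)$ links, so they are not listed.

For a link $a \to b$, let $\gamma(a,b)$ be the maximum profile on $(a,b]$ of an isotonic function on $[a,b]$ that keeps $a$ and $b$.
Such a function cannot keep any other vertex, so by Lemma~\ref{lem:anchor}
\begin{equation} \label{eq:gamma}
\gamma(a,b) = \max_{a \leq s < b} \Big( \sum_{a<v\leq s} w(v) z^{|f(v)-f(a)|} + \sum_{s<v\leq b} w(v) z^{|f(v)-f(b)|} \Big).
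\end{equation}
A maximizing $s$ is a \textit{switch point} of the link.
A path from 1 to $n$ maximizing the sum of $\gamma$, together with its switch points, therefore gives a \lex\ regression.

\begin{lemma} \label{lem:monge}
Suppose $a<a'$, $b<b'$, $h(a)=h(a')$, and $a \to b'$ and $a' \to b$ are links.
Then $a \to b$ and $a' \to b'$ are links, and
$\gamma(a,b)+\gamma(a',b') \geq \gamma(a,b')+\gamma(a',b)$.
\end{lemma}
\begin{pf}
We have $a<a'<b<b'$, and by (\ref{eq:alive}) $f(a')<f(a) \leq f(b')<f(b)$.
This gives the two links.
Let $g$ on $[a,b']$ attain $\gamma(a,b')$ and let $g'$ on $[a',b]$ attain $\gamma(a',b)$.
Then $g(a')>g'(a')$ and $g(b)<g'(b)$.
Let $g_1$ be $g$ on $[a,a']$ and $\max\{g,g'\}$ on $[a',b]$.
Let $g_2$ be $\min\{g,g'\}$ on $[a',b]$ and $g$ on $[b,b']$.
Both are isotonic, $g_1$ keeps $a$ and $b$, and $g_2$ keeps $a'$ and $b'$.
Vertex by vertex, the profiles of $g_1$ on $(a,b]$ and $g_2$ on $(a',b']$ contain the same terms as those of $g$ on $(a,b']$ and $g'$ on $(a',b]$.
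\end{pf}

To break ties, define the \textit{gain} of $a \to b$ to be $\gamma(a,b) - b\,w(b) z^{U+1}$.
No error exceeds $U$, so the extra term only matters in a tie, and it does not affect Lemma~\ref{lem:monge}.
The gain of a path is the sum of the gains of its links.
A \textit{best path in $S$} is one of maximum gain among the paths with the same endpoints that lie in $S \subseteq V$.

The lifetimes of the vertices on a path $P$ are consecutive intervals.
Write $P(\theta)$ for the vertex of $P$ alive at time $\theta$.
Both $P(\theta)$ and $f(P(\theta))$ are nondecreasing in $\theta$.
It follows that \textit{a vertex $v$ not on $P$ stays on one side of $P$}: the sign of $P(\theta)-v$ is constant over the times when $v$ is alive and $P$ is defined.
Indeed, $P$ cannot go from greater than $v$ to less than $v$, and by (\ref{eq:alive}) going from less to greater would decrease $f(P(\theta))$.

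Say that $P$ \textit{spans} $[\theta_0,\theta_1]$ if its first vertex is alive at $\theta_0$ and its last is alive at $\theta_1$.

\begin{lemma} \label{lem:uncross}
If $P$ and $Q$ span the same interval then their pointwise minimum $P \wedge Q$ and maximum $P \vee Q$ on that interval are paths, and
$$\gain(P \wedge Q)+\gain(P \vee Q) \geq \gain(P)+\gain(Q).$$
For any $S$, there is at most one best path in $S$ with given endpoints.
\end{lemma}
\begin{pf}
Consider the step from $\theta$ to $\theta+1$.
Unless the order of $P$ and $Q$ is strictly reversed, $P \wedge Q$ makes the move of one of them and $P \vee Q$ makes the move of the other.
If it is strictly reversed then neither path stays at a vertex, since that vertex would change sides.
Thus both follow links and Lemma~\ref{lem:monge} applies.
Summing over the steps gives the inequality.

If $P \neq Q$ were both best paths in $S$ from $x$ to $y$ then $P \wedge Q$ and $P \vee Q$ would be too.
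But the coefficient of $z^{U+1}$ in $\gain(P)$ is $-\sum_{h(x)<\theta\leq h(y)} P(\theta)$, and this differs for $P \wedge Q$ and $P \vee Q$.
\end{pf}

Given $r \in S$ and a time $\eta \geq h(r)$, the \textit{forward fan} of $(S,r,\eta)$ is the union of the best paths in $S$ from $r$ to the vertices alive at $\eta$ that it can reach.
Subpaths of best paths are best, so by uniqueness this is a tree rooted at $r$, whose leaves are those vertices.
Similarly, for a time $\eta$ before $r$ is alive, the \textit{backward fan} is the union of the best paths in $S$ to $r$ from vertices alive at $\eta$.

\begin{lemma} \label{lem:fan}
Let $F$ be a forward or backward fan, and let $P_a$ be its path between the root and leaf $a$.
\begin{enumerate}
\item[a)] If $a<a'$ are leaves then $P_a \leq P_{a'}$ at all times between the root and $\eta$.
Hence the leaves whose paths contain a given vertex are consecutive.
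\item[b)] If $a_1<a_1' \leq a_2<a_2' \leq \cdots$ are leaves then the distances in $F$ from $a_i$ to $a_i'$ sum to at most $2|F|$.
\end{enumerate}
\end{lemma}
\begin{pf}
$P_a \wedge P_{a'}$ has the same endpoints as $P_a$, and $P_a \vee P_{a'}$ has the same as $P_{a'}$.
By Lemma~\ref{lem:uncross} both are best, so they equal $P_a$ and $P_{a'}$.
This proves a).
An edge of $F$ lies between $a_i$ and $a_i'$ iff exactly one of them is below it, and by a) this holds for at most two values of $i$.
\end{pf}

\subsection{Comparing Paths} \label{sec:compare}

A \textit{piece} is a sum $\sum w(v) z^{|f(v)-t|}$, where $t \in [0,U]$ is an integer and $v$ ranges over the vertices with $(v,f(v))$ in a given axis-parallel rectangle.
It is specified by five integers.
We compare sums of pieces using polynomial fingerprints, in the manner of~\cite{Freivalds,KR}.

\begin{lemma} \label{lem:sign}
Let $c$ be a constant.
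After $\tilde{O}(n)$ randomized preprocessing, the sign of any $D$ formed by adding and subtracting $k \leq 4n$ pieces can be determined in $\tilde{O}(k)$ time.
For each fixed $D$ the probability of a wrong answer is at most $(nU)^{-c}$.
\end{lemma}
\begin{pf}
Choose a prime $q$ whose size is a sufficiently large fixed power of $nU$, and a uniformly random nonzero residue $\zeta$ modulo $q$.
Store the points $(v,f(v))$ in a range tree~\cite{Bentley} that returns, for any rectangle, the sum of $w(v)$ and the sums of $w(v)\zeta^{f(v)}$ and $w(v)\zeta^{-f(v)}$ modulo $q$.

Let $D_\rho$ consist of the terms of $D$ with exponent at most $\rho$.
To find the contribution of a piece to $D_\rho(\zeta)$, intersect its rectangle with $t-\rho \leq f(v) < t$ and with $t \leq f(v) \leq t+\rho$, and multiply the appropriate range sums by $\zeta^{t}$ and $\zeta^{-t}$.
Thus $D_\rho(\zeta) \bmod q$ takes $\tilde{O}(k)$ time.
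The coefficients of $D$ have magnitude at most $4n^2U<q$, so if $D_\rho \neq 0$ then it vanishes at $\zeta$ with probability at most $U/(q-1)$.
Binary search, using $O(\log U)$ such tests, either shows that $D=0$ or finds the least $\rho$ with $D_\rho \neq 0$.
The coefficient of $z^\rho$ is then found exactly from $O(k)$ range sums of $w$.
\end{pf}

Once its switch point is known, $\gamma(a,b)$ is the sum of two pieces.
Scanning $[a,b]$ for the switch point would be too slow.
The next lemma uses the fact that it depends on $f(a)$ and $f(b)$ only through their mean.
The data structure is similar to the bridge trees used for convex hulls~\cite{OvL}.

\begin{lemma} \label{lem:switch}
If all signs are determined correctly then, after $\tilde{O}(n)$ preprocessing, a switch point of any link can be found in $\tilde{O}(1)$ time.
\end{lemma}
\begin{pf}
For an integer $\mu \in [0,U]$ let
$$\psi_\mu(v) = \mathrm{sgn}(\mu-f(v))\, w(v)\, z^{|f(v)-\mu|} \mbox{~~~and~~~} \Psi_\mu(s)=\sum_{v \leq s}\psi_\mu(v).$$
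Two values of $\Psi_\mu$ differ by a difference of two pieces, so they can be compared in $\tilde{O}(1)$ time.

Given $a \to b$, let $d=f(b)-f(a)$ and $\mu=(f(a)+f(b))/2$.
If $d=0$ then any $s$ will do.
Otherwise, every $v$ with $a<v<b$ has $f(v)<f(a)$ or $f(v)>f(b)$, and in both cases
$$ w(v)\big(z^{|f(v)-f(a)|}-z^{|f(v)-f(b)|}\big) = z^{-d/2}(1-z^d)\,\psi_\mu(v).$$
The factor $z^{-d/2}(1-z^d)$ is positive and independent of $v$.
By (\ref{eq:gamma}), the switch points are the maximizers of $\Psi_\mu$ on $[a,b-1]$.

Build a balanced binary tree of intervals over $[1,n]$.
For an interval $J$ of the tree, let $s_J(\mu)$ be the leftmost maximizer of $\Psi_\mu$ on $J$.
Divide the integers in $[0,U]$ into at most $2|J|+1$ \textit{cells}: the individual data values on $J$, and the maximal intervals containing none of them.
For $s \in J$ and $\mu$ in a fixed cell, up to a term independent of $s$,
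$$ z^{-\mu}\,\Psi_\mu(s) = A(s) - z^{-2\mu}B(s). $$
Here $A(s)$ sums $w(v)z^{-f(v)}$ over the $v \leq s$ in $J$ whose values are below the cell, and $B(s)$ sums $w(v)z^{f(v)}$ over those whose values are above it.
$B$ is nondecreasing in $s$, and $z^{-2\mu}$ is increasing in $\mu$.
Thus if $s<s'$ and $s$ is at least as good as $s'$ for $\mu$, then it is also for all larger $\mu$ in the cell.
Hence $s_J(\mu)$ is nonincreasing on each cell, and one threshold per cell determines which child of $J$ contains it.

Given these thresholds, $s_J(\mu)$ is found in $O(\log^2 n)$ time by descending from $J$.
There are $O(n \log n)$ thresholds.
Compute them bottom-up, each by a binary search on $\mu$ in which a step finds the maximizers in the two children and compares them.
To answer a query, write $[a,b-1]$ as a union of $O(\log n)$ intervals of the tree and compare their maximizers.
\end{pf}

Define the \textit{length} of a comparison between two paths to be the number of links remaining after their common initial and final parts are removed.
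By Lemmas~\ref{lem:sign} and~\ref{lem:switch}, given those links, a comparison of length $k$ takes $\tilde{O}(k)$ time.
If the sums of $\gamma$ are equal then the tie-breaking terms are added up directly.

\subsection{Finding the Best Path} \label{sec:search}

Ordinary Monge searching~\cite{SMAWK}, proceeding forward in time, finds the best path with $\tilde{O}(n)$ comparisons.
However, each may involve two paths that separated long before.
To limit the number of long comparisons we advance through a whole slab of time at once.
Inside the slab the search runs backward from the far end, so that it does not involve the earlier history.
The history is consulted only to decide where to enter the slab.

\begin{theorem} \label{thm:search}
The best path from 1 to $n$ can be found deterministically using comparisons of total length $n \cdot 2^{O(\sqrt{\log n\log\log n})}$, and the same amount of other work.
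\end{theorem}

Algorithm A computes a forward fan, and the desired path is the fan of $(V,1,h(n))$.
Backward fans are computed by the same algorithm with time reversed.
It has a parameter $K \geq 2$, fixed throughout the recursion.
Bisecting a family of noncrossing optimal paths, as is done within each slab, goes back to Fuchs, Kedem and Uselton~\cite{FKU} and Reif~\cite{Reif}.

\begin{figure}[t]
{\sffamily \small
\noindent
\Ain{0} input: set $S$, root $r$, time $\eta$\\
\Ain{0} output: the forward fan $T$ of $(S,r,\eta)$\\[6pt]
\Ain{0} delete the vertices of $S$ that $r$ cannot reach in $S$, or that are first alive after $\eta$\\
\Ain{0} $T=\{r\}$;~ group the junctions into slabs\\
\Ain{0} for each slab $[\theta_0,\theta_1]$, in order of time\\
\Ain{1} all exits are unsolved, and form one block whose region is $R$\\
\Ain{1} while there are unsolved exits~ \{one round\}\\
\Ain{2} for each block, with region $X$ and median exit $b$\\
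\Ain{3} if $X$ has an apex $c$ then\\
\Ain{4} $F$ = backward fan of $(X,b,h(c))$\\
\Ain{4} extend the known path to $c$ by the path in $F$ from $c$ to $b$\\
\Ain{3} else\\
\Ain{4} $F$ = backward fan of $(X,b,\theta_0)$\\
\Ain{4} each leaf $a$ of $F$ gives a candidate: $r$ to $a$ in $T$, then $a$ to $b$ in $F$\\
\Ain{4} select the best candidate by a tournament\\
\Ain{3} mark $b$ solved and find the regions of the two new blocks\\
\Ain{1} add the new paths to $T$ and remove branches that end before $\theta_1$
}
\bigskip

\centerline{Algorithm A: Computing a Fan}
\hrulefill
\end{figure}

\medskip
\noindent\textbf{Slabs.}
Let $N=|S|$ after the initial deletions.
For $h(r) \leq \theta<\eta$, the \textit{junction} at $\theta$ consists of the $v \in S$ with $h(v)=\theta$ or $h(v)-w(v)=\theta$.
Empty junctions are ignored.
The sizes of the junctions sum to at most $2N$.
Greedily group consecutive junctions into \textit{slabs}, each of which is a single junction or has total size at most $N/K$.
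Two consecutive slabs have total size more than $N/K$, so there are $O(K)$ slabs.

Consider a slab whose first junction is at $\theta_0$ and whose last is at $\theta_1-1$, and let $R$ be the union of its junctions.
The members of $R$ alive at $\theta_0$ are its \textit{entries}, and those alive at $\theta_1$ are its \textit{exits}.
When the slab is reached, $T$ is the fan for time $\theta_0$.
A vertex outside $R$ that is alive during $[\theta_0,\theta_1]$ is alive throughout it, and its best path is already in $T$.
Thus it suffices to find the best paths to the exits.
Each of these passes through an entry and then stays in $R$.

\medskip
\noindent\textbf{Regions.}
An exit $b$ is \textit{solved} once its best path is known, and then $Q_b$ denotes the part of that path spanning $[\theta_0,\theta_1]$.
A \textit{block} is a maximal sequence of consecutive unsolved exits.
Its \textit{bounding paths} are $Q_{b^-}$ and $Q_{b^+}$, where $b^-$ and $b^+$ are the solved exits on either side.
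Its \textit{region} consists of the vertices of $R$ on or between the bounding paths, where a missing bounding path imposes no restriction.
This is well defined since vertices do not change sides.

There is one modification.
If the bounding paths meet then they agree up to their last common vertex $c$.
In that case $c$ is called the \textit{apex}, and the common vertices before $c$ are omitted from the region.

\medskip
\noindent\textbf{Backward fans and tournaments.}
If the slab is a single junction then the backward fan $F$ is just the set of links from $X$ into $b$, and it is constructed directly.
Otherwise it is computed recursively.
In a tournament the candidates are listed in order of their entries.
Each \textit{stage} compares the first survivor with the second, the third with the fourth, and so on, and discards the losers.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:search}:}
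Apply Lemma~\ref{lem:fan}a) to the fan for time $\theta_1$.
It shows that the best path to an exit $b$ lies between the bounding paths of its block.
If there is an apex then the path goes through it and afterwards stays in the region, so the algorithm finds it.
Otherwise its entry $a$, and everything after $a$, is in the region.
Its part up to $a$ is then in $T$ and its part from $a$ on is in $F$, so it is a candidate and wins the tournament.
This proves correctness.

Next, the regions in one round have total size at most $3|R|$.
A vertex on no solved path is in at most one region.
For a vertex on a solved path, the solved exits whose paths contain it are consecutive.
Hence there are at most two blocks for which it is on exactly one bounding path.
Any other appearance is as an apex, and there is at most one apex per block.

Now consider one stage of all the tournaments in one round.
Comparing the candidates with entries $a$ and $a'$ has length equal to their distance in $T$ plus their distance in $F$.
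The links involved are listed, in time proportional to their number, by walking up the two trees using stored depths.
The entries of a region lie in $[Q_{b^-}(\theta_0),\,Q_{b^+}(\theta_0)]$, so the pairs being compared, taken over all blocks, are ordered as in Lemma~\ref{lem:fan}b).
Their distances in $T$ therefore sum to at most $2N$.
Applying the same lemma to each $F$, their distances in the backward fans sum to at most $6|R| \leq 6N$.
There are $O(\log n)$ stages per round, at most $\lg 2n$ rounds per slab, and $O(K)$ slabs.
Thus, apart from recursive calls, the comparisons have total length $O(KN\log^2 n)$.

The other work obeys the same bound.
Reachability is determined one junction at a time: by (\ref{eq:alive}), a vertex $b$ starting at a junction is reachable iff it is compatible with the largest reachable $a<b$ ending there.
The backward case is symmetric.
A new region is contained in the one it came from, and is found by scanning that region and testing each vertex against the new path by binary search.
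Updating $T$ takes $O(N)$ time per slab.

Finally, every recursive call is on at most $N/K$ vertices, so the depth is at most $\log_K n$.
The sets $R$ have total size at most $2N$, so the calls made by one invocation have total size at most $6N\lg 2n$.
Summing over the levels of the recursion gives
$$ O\big(K\, n \log^2 n \cdot (6 \lg 2n)^{\log_K n}\big).$$
Taking $\lg K=\lceil \sqrt{\lg n \,\lg\lg n}\,\rceil$ completes the proof.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Run Algorithm A with the comparisons of Section~\ref{sec:compare}, find the switch points of the resulting path, and output the corresponding function.
If every sign is determined correctly then this is a \lex\ regression and the time is as claimed.
Such a run asks for the signs of a sequence of $(nU)^{O(1)}$ sums which depends only on the input.
The actual run follows this sequence until its first wrong answer.
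By Lemma~\ref{lem:sign} and a union bound, for $c$ large enough the probability of any wrong answer is at most $1/n$.
A run that exceeds the time bound is stopped.
\hfill$\Box$

\medskip
There is also a slower deterministic version.
If $K>n$ then every slab is a single junction, and there are $O(n \log n)$ comparisons in all.
The switch point of $a \to b$ can be found in $O((b-a)\log^2 n)$ time by a tournament which explicitly sorts the terms between the two competitors.
Two paths can then be compared in $O(n \log^2 n)$ time by sorting their errors, for a total of $O(n^2\log^3 n)$.

\section{Arbitrary Dags} \label{sec:dag}

It is known that minimizing a separable objective over the isotonic functions into a finite set is a minimum cut problem, even if the objective is not convex~\cite{HN,Ishikawa} (see also~\cite{Bach}).
For \lex\ the capacities would be profiles.
A strongly polynomial flow algorithm such as~\cite{DOSV} could be applied to them, but its arithmetic would be on very long numbers.
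Instead we optimize one coefficient at a time.
There can be $\Theta(n^2)$ coefficients, but at most $n$ need attention.

\begin{theorem} \label{thm:dag}
If there are $\ell$ distinct data values then a \lex\ regression on $G$ can be found using at most $n$ maximum flows, each on $O(m\ell)$ arcs with integer capacities $O(nU)$, plus $O(nm\ell)$ other work.
\end{theorem}
\begin{pf}
Let the data values be $t_1<\cdots<t_\ell$.
Create a node $(v,j)$ for each $v \in V$ and $1 \leq j \leq \ell+1$, identifying all $(v,1)$ with the source and all $(v,\ell+1)$ with the sink.
Add arcs of infinite capacity $(v,j+1) \to (v,j)$, and $(u,j) \to (v,j)$ for $(u,v) \in E$.
Call a set of nodes \textit{closed} if it contains the source, omits the sink, and has no infinite arc leaving it.
Reading $(v,j)$ as ``$g(v) \geq t_j$'', the closed sets correspond to the isotonic functions taking only data values.
By Lemma~\ref{lem:anchor} these include all \lex\ regressions.

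We process errors $\alpha$ in increasing order, adding infinite arcs as we go.
After $\alpha$ is processed, the closed sets will be the functions whose profile, truncated after $z^\alpha$, is maximum.
Some closed set has $g(v)=t_j$ iff $(v,j)$ and $(v,j+1)$ are in different strong components of the infinite arcs.
Indeed, in that case the nodes reachable from $(v,j)$ form such a set.
Thus in $O(m\ell)$ time we can find the least error $\alpha$, larger than those already processed, that occurs in some remaining function.
If there is none then every remaining function is a \lex\ regression.

Otherwise temporarily add an arc $(v,j) \to (v,j+1)$ of capacity $w(v)$ whenever $|t_j-f(v)| \neq \alpha$.
The capacity of a closed set is the weight of the vertices whose error is not $\alpha$, so the minimum cuts maximize the coefficient of $z^\alpha$.
Find a maximum flow, using $nU+1$ for infinity.
The minimum cuts are exactly the cuts with no residual arc leaving them~\cite{PQ}, so take the residual arcs as the new infinite arcs.
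All arcs join pairs of nodes that were adjacent initially, so there remain $O(m\ell)$ of them.

Each $\alpha$ processed has a positive maximum coefficient, so it is an error of the final regression.
Hence at most $n$ are processed.
\end{pf}

A maximum flow on $M$ arcs with integer capacities at most $C$ can be found deterministically in $M^{1+o(1)}\log C$ time~\cite{Flow}.
Thus the total time is $n(m\ell)^{1+o(1)}\log U$.

\section{$\mathsf{strict}_{\downarrow 0}$ and $\mathsf{strict}^{\uparrow 1}$} \label{sec:strict}

The other candidate for a best $L_0$ regression is \Sdown{0}, which can differ from \lex~\cite{StoutBest}.
No algorithm is given there for it or for \Sup{1}, though for \Sup{1} it is suggested that ties be broken by successive terms of a Taylor expansion.
This requires recognizing when a term is exactly zero.
We show that no method avoids that difficulty.

Let \textsc{LogZero} be the following problem: given distinct primes $q_1,\ldots,q_r$ and a homogeneous polynomial $Q$ with integer coefficients, decide whether $Q(\ln q_1,\ldots,\ln q_r)=0$.
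Schanuel's conjecture implies that this holds only when $Q$ is identically zero~\cite{Waldschmidt}.
We know of no unconditional decision procedure, even for quadratic $Q$.
Similar obstacles arise in locating zeros of exponential polynomials~\cite{COW}.

\begin{theorem} \label{thm:strict}
For integer data and weights, computing \Sdown{0} and computing \Sup{1} are each Turing equivalent to \textsc{LogZero}.
This holds for arbitrary dags, and also for decreasing data on a linear order.
\end{theorem}
\begin{pf}
Let $p_0$ be 0 or 1, let $0<p<1$, and put $\epsilon=|p-p_0|$.
Every $L_p$ regression is anchored, since the cost of a level set with no kept vertex is locally a strictly concave function of its value.
Thus there are finitely many candidates.

The costs of two candidates differ by $\sum_c a_c c^p$, a finite sum over positive integers $c$ with integer coefficients.
Either all $a_c$ are 0, or some derivative $\sum_c a_c c^{p_0}(\ln c)^k$ at $p_0$, $k \geq 0$, is nonzero.
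Each derivative is a homogeneous integer polynomial in logarithms of primes.
Using \textsc{LogZero}, find the first nonzero one, and then find its sign numerically.
This orders the candidates for all small $\epsilon$.
Hence the set of $L_p$ regressions is eventually constant and can be computed.

Conversely, let $Q$ have degree $k \geq 1$.
Put $\xi_i=\pm(q_i^{\,p-p_0}-1)$, with sign $+$ if $p_0=0$ and $-$ if $p_0=1$, so that $\xi_i=\epsilon \ln q_i+O(\epsilon^2)$.
Let
$$ \Phi(p)=(2^p-1)\big(Q(\xi_1,\ldots,\xi_r)^2-\xi_1^{2k+1}\big).$$
Since $Q(\xi_1,\ldots,\xi_r)=\epsilon^k Q(\ln q_1,\ldots,\ln q_r)+O(\epsilon^{k+1})$, for small $\epsilon$ the value $\Phi(p)$ is negative if $Q$ vanishes at the logarithms and positive otherwise.

Expanding and clearing denominators, a positive multiple of $\Phi(p)$ has the form $\sum_{c=1}^{C} a_c c^p$ with integer $a_c$.
The factor $2^p-1$ gives $\sum_c a_c=0$.
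Writing $A_c=a_1+\cdots+a_c$, this multiple equals
$$\sum_{c=1}^{C-1} A_c\big(c^p-(c+1)^p\big).$$
For each $A_c>0$ create a data value $-c$ of weight $A_c$, and for each $A_c<0$ create a data value $c+1$ of weight $-A_c$.
Add the values 0 and 1, each with weight $M>C\sum_c|A_c|$, and list the data in decreasing order.

Only one vertex can be kept, so every $L_p$ regression is constant and equal to a data value.
The constant 0 costs less than $2M$, while any data value other than 0 and 1 costs at least $2M$.
The cost of 0 minus the cost of 1 is the sum displayed above.
Hence the limit is the constant 0 if $Q$ vanishes at the logarithms, and the constant 1 otherwise.
\end{pf}

\section{Conclusion} \label{sec:conclude}

\begin{table}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
definition & order & status in~\cite{StoutBest} & this paper \\ \hline
\lex & linear & $\Theta(n^3)$ & $n^{1+o(1)}$, Monte Carlo \\
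     &        &               & $O(n^2\log^3 n)$, deterministic \\ \hline
\lex & arbitrary & open & $n(m\ell)^{1+o(1)}$ \\ \hline
\Sdown{0}, \Sup{1} & either & no algorithm & equivalent to \textsc{LogZero} \\ \hline
\end{tabular}
\end{center}
\vspace*{-0.15in}
\caption{Results for Weighted Integer Data (times are for $U=n^{O(1)}$)} \label{tab:results}
\hrulefill
\end{table}

Table~\ref{tab:results} summarizes the results.
On a linear order there is now an almost linear time algorithm for a best $L_p$ regression for each $p \in \{0,1,\infty\}$.
The results also give a computational reason to prefer \lex\ to \Sdown{0} as the definition of best for $L_0$.

Several questions remain.
The subpolynomial factor in Theorem~\ref{thm:main} comes from losing a logarithm at each level of recursion, and perhaps it can be made polylogarithmic.
The fingerprints use the integrality of the data, and we do not know a subquadratic algorithm that treats the values as arbitrary reals.
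It would also be interesting to have almost linear algorithms for trees and multidimensional orders, where solutions no longer form noncrossing paths.

\section*{Appendix}

Freivalds' randomized test~\cite{Freivalds} checks whether $AB=C$, for $N \times N$ matrices, in $O(N^2)$ time.
To our knowledge no deterministic or zero-error algorithm on a word RAM does this with a smaller exponent than $\omega$, the exponent of matrix multiplication; see~\cite{Kunnemann}.
By the following, a deterministic or zero-error algorithm for \lex\ with exponent less than $\omega/2$ would give one.

\begin{theorem} \label{thm:matrix}
Let $A,B$ be $N \times N$ matrices with entries in $\{0,1\}$, and let $C$ have entries in $\{0,\ldots,N\}$.
In $O(N^2)$ time one can deterministically construct weighted data on a linear order, with $n=O(N^2)$ and $U=N^{O(1)}$, such that the first value of any \lex\ regression determines whether $AB=C$.
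\end{theorem}
\begin{pf}
Let $J$ be the all-ones matrix and $I$ the identity.
Let $X=[\,2A-J,~J,~2I-J,~J\,]$, and let $Y$ be $B,B,-C,-C$ stacked vertically.
Then $X$ has entries $\pm 1$ and $XY=2(AB-C)$.
Let $k=8N$, and let $Z$ be the $k \times N$ matrix formed by stacking $Y$ on $-Y$.
Each column of $Z$ sums to 0.

For each row $x$ of $X$ or $-X$, form the 0-1 vector $((1+x)/2,\,(1-x)/2)$, whose product with $Z$ is $xY$.
Call these vectors $e_1,\ldots,e_{2N}$.
Let $r=2N+1$ and $e_r=(u,u)$, where $u$ is a 0-1 vector of length $4N$ with $2N$ ones, so that $e_rZ=0$.
Each of $e_1,\ldots,e_r$ has $k/2$ ones.

\medskip
\noindent\textit{The data.}
Put $T=2r+N$, $H=2k+4$, $M=N+1$ and $L=5kM$.
There are \textit{bands} $i=-N,\ldots,T$, and we set $e_i=0$ for $i \notin [1,r]$.
The linear order consists of \textit{columns} $j=0,\ldots,k+1$ in turn, and each column lists the bands in decreasing order.
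Let $y_{ij}=iH+2j$.
Band $i$ has the following vertices.
\begin{itemize}
\item In column 0, one vertex with value $y_{i0}$ and weight $L(T+1+i)$.
\item In column $k+1$, one vertex with value $y_{i,k+1}$ and weight $L(T+1-i)$.
\item In column $j$, $1 \leq j \leq k$, a \textit{low} vertex with value $y_{ij}$ and weight $2M$, and a \textit{high} vertex with value $y_{ij}+1$ and weight $M$.
The low one comes first iff $e_{ij}=1$.
If $i=-t$ with $1 \leq t \leq N$ then $Z_{jt}$ is added to the weight of the low vertex, which remains greater than $M$.
\end{itemize}
A final shift makes the values nonnegative.

\medskip
\noindent\textit{The heaviest chains.}
A chain uses at most one band in each column, so columns $1,\ldots,k$ contribute less than $L$ to its weight.
The two end columns contribute $2L(T+1)$ if the chain uses the same band in both, and at least $L$ less otherwise.
Thus a heaviest chain lies within one band $i$.
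It takes both end vertices, all low vertices, and the high vertices with $e_{ij}=1$.
The inner columns then contribute $2Mk+Mk/2$ if $1 \leq i \leq r$, and $2Mk$ otherwise.
Hence there is exactly one heaviest chain for each $i \in [1,r]$, and there are no others.

\medskip
\noindent\textit{Their profiles.}
Between consecutive vertices of such a chain, the values that are too low all precede those that are too high.
Moving each vertex to the nearest value the chain allows is therefore isotonic, and it is the unique best function keeping the chain.
In column $j$ it gives higher bands the value $y_{ij}$ and lower bands the value $y_{ij}+e_{ij}$, where $e_{i0}=e_{i,k+1}=0$.

The two end weights of a band have a constant sum, and $e_i$ has $k/2$ ones.
So, ignoring $Z$, band $i$ contributes a fixed sum $\Pi_0$ to the profile, band $i+d$ contributes $z^{dH}\Pi_+$, and band $i-d$ contributes $z^{dH}\Pi_-$.
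Here $\Pi_0,\Pi_+,\Pi_-$ do not depend on $i$ or $d$, and $\Pi_+$ and $\Pi_-$ are positive with least exponents $0$ and $-1$.
The extra weights in band $-t$ contribute
$$\sum_{j=1}^k Z_{jt}\,z^{(i+t)H+e_{ij}} = (z-1)\,(e_iZ)_t\, z^{(i+t)H}.$$
For $i<r$, the profile for band $i$ minus the profile for band $r$ is therefore
$$ (z-1)\sum_{t=1}^{N}(e_iZ)_t\,z^{(i+t)H} ~-~ \Pi_-\!\!\sum_{d=i+N+1}^{r+N}\!\! z^{dH} ~+~ \Pi_+\!\!\sum_{d=T-r+1}^{T-i}\!\! z^{dH}.$$
The least exponent in the second term exceeds every exponent in the first, and is less than every exponent in the third.

If $AB=C$ then the first term vanishes for all $i$, so band $r$ gives the unique \lex\ regression.
Otherwise some $e_iZ$ is nonzero.
These vectors come in opposite pairs, so for some $i$ the first nonzero entry of $e_iZ$ is negative.
The difference is then positive, and band $r$ is not optimal.
The first value of the regression is $y_{i0}$ (before the shift), which identifies the band.
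\end{pf}

\begin{thebibliography}{99}
\small

\bibitem{SMAWK} A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber, ``Geometric applications of a matrix-searching algorithm'', \textit{Algorithmica} 2 (1987).

\bibitem{Bach} F. Bach, ``Efficient algorithms for non-convex isotonic regression through submodular optimization'', \textit{NeurIPS} (2018).

\bibitem{Bentley} J.L. Bentley, ``Multidimensional divide-and-conquer'', \textit{Comm. ACM} 23 (1980).

\bibitem{Flow} J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, ``A deterministic almost-linear time algorithm for minimum-cost flow'', \textit{FOCS} (2023).

\bibitem{COW} V. Chonev, J. Ouaknine and J. Worrell, ``On the Skolem problem for continuous linear dynamical systems'', \textit{ICALP} (2016).

\bibitem{DOSV} D. Dadush, J.B. Orlin, A. Sidford and L.A. V\'egh, ``From incremental transitive cover to strongly polynomial maximum flow'', arXiv:2510.20368 (2025).

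\bibitem{Freivalds} R. Freivalds, ``Fast probabilistic algorithms'', \textit{MFCS} (1979).

\bibitem{FKU} H. Fuchs, Z.M. Kedem and S.P. Uselton, ``Optimal surface reconstruction from planar contours'', \textit{Comm. ACM} 20 (1977).

\bibitem{HN} D.S. Hochbaum and J. Naor, ``Simple and fast algorithms for linear and integer programs with two variables per inequality'', \textit{SIAM J. Computing} 23 (1994).

\bibitem{Ishikawa} H. Ishikawa, ``Exact optimization for Markov random fields with convex priors'', \textit{IEEE Trans. Pattern Analysis and Machine Intelligence} 25 (2003).

\bibitem{JV} G. Jacobson and K.-P. Vo, ``Heaviest increasing/common subsequence problems'', \textit{Combinatorial Pattern Matching} (1992).

\bibitem{KR} R.M. Karp and M.O. Rabin, ``Efficient randomized pattern-matching algorithms'', \textit{IBM J. Research and Development} 31 (1987).

\bibitem{Kunnemann} M. K\"unnemann, ``On nondeterministic derandomization of Freivalds' algorithm: consequences, avenues and algorithmic progress'', \textit{ESA} (2018).

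\bibitem{OvL} M.H. Overmars and J. van Leeuwen, ``Maintenance of configurations in the plane'', \textit{J. Computer and System Sciences} 23 (1981).

\bibitem{PQ} J.-C. Picard and M. Queyranne, ``On the structure of all minimum cuts in a network and applications'', \textit{Mathematical Programming Study} 13 (1980).

\bibitem{Reif} J.H. Reif, ``Minimum $s$-$t$ cut of a planar undirected network in $O(n\log^2 n)$ time'', \textit{SIAM J. Computing} 12 (1983).

\bibitem{StoutStrict} Q.F. Stout, ``Strict $L_\infty$ isotonic regression'', \textit{J. Optimization Theory and Applications} 152 (2012).

\bibitem{StoutL0} Q.F. Stout, ``$L_0$ isotonic regression with secondary objectives'', arXiv:2106.00279 (2021).

\bibitem{StoutBest} Q.F. Stout, ``Best $L_p$ isotonic regressions, $p \in \{0,1,\infty\}$'', arXiv preprint (June 2023).

\bibitem{Waldschmidt} M. Waldschmidt, \textit{Diophantine Approximation on Linear Algebraic Groups}, Springer (2000).

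\end{thebibliography}

\end{document}
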